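# How Much Must a Node Store? Near-Tight Bounds for Propagating Independent Posteriors in Minimax Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Monte-Carlo Tree Search passes posterior distributions up a MIN/MAX tree, either as two-parameter Gaussians or as large numeric tables. This paper asks how well any representation can estimate the root's posterior mean, in the worst case over trees with $L$ independent leaves in $[0,1]$. For deterministic schemes that apply fixed continuous rules to $k$ real parameters, the optimal error is exactly $1/(2(k+1))$, and a plain table attains it. For arbitrary deterministic schemes, error $\varepsilon$ costs $\Theta(\varepsilon^{-1}\log L)$ bits per node once $L\ge\varepsilon^{-10}$. Randomization gives a quadratic improvement. We construct a randomized form of moment matching that keeps $O(n+\log n\log\log(Ln))$ weighted points per node and has root-mean-square error at most $5/n^2$, whatever the depth and shape of the tree. Consequently $O(\varepsilon^{-1/2}\log(L/\varepsilon))$ bits per node suffice, and this is optimal up to the logarithm.

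## 1 INTRODUCTION

*Monte-Carlo Tree Search* (MCTS) estimates the values of moves from simulated trials. Tesauro, Rajan and Segal [16] proposed a Bayesian version in which each leaf holds a posterior distribution, and each interior node computes the distribution of the maximum or minimum of its children. The resulting posterior means are Bayes-optimal value estimates, and in their experiments they were considerably more accurate than the averages used by UCT.

The cost of this approach depends on how distributions are represented. Two choices are studied in [16]. A grid of $G=1000$ points, with a quoted trapezoid-rule error of $O(1/G^2)$, is accurate but impractically slow. A Gaussian needs only two numbers, and it reproduced the grid's means to about $0.01$ in the experiments. It is natural to hope that some small parametric family gives such accuracy on every tree.

We first show that none does. Any deterministic scheme with fixed continuous rules and $k$ parameters has worst-case error at least $1/(2(k+1))$, even on trees of depth four with unimodal beta posteriors. A table of $k$ CDF values achieves exactly this bound. Thus no continuous two-parameter replacement for the Gaussian guarantees error below $1/6$, and a guarantee of $0.01$ takes 49 parameters. Dropping continuity and tailoring every node's rule to the tree does not help: on large trees the table also uses the optimal number of bits, up to a constant factor.

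Our main result is that a randomized scheme does attain an inverse-square rate uniformly over trees. The scheme deletes support points by fair random moves that preserve local mass and mean. Every node adds noise, and MIN/MAX trees can amplify small perturbations, yet the error bound $5/n^2$ depends on neither the depth nor the size of the tree. A lower bound shows that the exponent cannot be improved. Table 1 summarizes the results.

| Scheme | Storage per node for error $\varepsilon$ | Where |
|---|---|---|
| Deterministic, fixed continuous rules | exactly $\lceil 1/(2\varepsilon)\rceil-1$ reals | Theorem 1 |
| Deterministic, arbitrary rules, $L\ge\varepsilon^{-10}$ | $\Theta(\varepsilon^{-1}\log L)$ bits | Theorem 2 |
| Randomized, $L\ge\varepsilon^{-1/2}$ | $\Omega(\varepsilon^{-1/2})$ bits | Theorem 3 |
| Randomized, any $L$ | $O(\varepsilon^{-1/2}\log(L/\varepsilon))$ bits | Theorem 4, Corollary 1 |

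Table 1: Worst-case storage for small $\varepsilon$. Randomized schemes must succeed with probability $3/4$.

As in the formal part of [16], we assume throughout a static tree with no shared nodes and with independent leaves.

## 2 BAYESIAN MCTS BACKGROUND

A *bandit tree* is a finite rooted tree whose interior nodes are labelled MAX or MIN. It is *alternating* if the labels alternate along every path. Its $L$ leaves have independent values in $[0,1]$, whose laws are the current posteriors. With 0/1 payoffs and conjugate priors, these are $\mathrm{Beta}(\alpha,\beta)$ laws with real $\alpha,\beta>0$. We write $V$ for the minimax value of the root. The target of inference is $\mu=E V$.

If the children of a node have CDFs $F_i$, then the node has CDF

$$F=\prod_i F_i\quad\text{(MAX)},\qquad F=1-\prod_i(1-F_i)\quad\text{(MIN)}.\tag{1}$$

The Gaussian method of [16] instead combines children two at a time, replacing each result by a Gaussian through Clark's moment formulas [4, 15].

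We use two elementary stability facts. Moving every leaf value by at most $\delta$ moves $V$ by at most $\delta$. Hence, by quantile coupling, replacing leaf CDFs $F_i$ by $F_i'$ changes $\mu$ by at most $\sum_i\int_0^1|F_i-F_i'|$.

## 3 PROPAGATION FORMALISM

In a *propagation scheme*, each leaf computes a message from its own law, each interior node computes a message from its children's messages, and the root outputs an estimate $\hat\mu$. We measure messages in two ways.

A *$k$-parameter scheme* has messages in a subset of $\mathbb R^k$. A leaf's message is a continuous function of $(\alpha,\beta)$. There is one continuous combining rule for each node type and width, used on all trees. The output is any function of the root's message.

A *$b$-bit scheme* has messages in $\{0,1\}^b$. Its rules are arbitrary, may differ between nodes, and may depend on the tree and its labels. They may not depend on leaf laws except through the messages. A randomized $b$-bit scheme may also use shared random coins.

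### 3.1 LOWER BOUND PROOFS

All three lower bounds use one subtree. Put $x_j=j/q$. The *staircase* on leaves $Z_1,\dots,Z_q$ is

$$Y=\max_{1\le j\le q}\min(Z_j,x_j),$$

where each $x_j$ is a constant leaf. A *coin* is a leaf with values in $\{0,1\}$.

*Lemma 1:* For $x\in[x_{j-1},x_j)$ we have $P(Y\le x)=\prod_{i\ge j}P(Z_i\le x)$. Every law on $\{x_0,\dots,x_q\}$ is the law of a staircase on coins.

*Proof:* The event $\min(Z_i,x_i)\le x$ is certain for $i<j$, and equals $\{Z_i\le x\}$ for $i\ge j$. To obtain a given CDF $F$, take $P(Z_j=0)=F(x_{j-1})/F(x_j)$, with $0/0=0$. ∎

*Theorem 1:* (Continuous schemes) For $k\ge1$, the least worst-case error of a $k$-parameter scheme on trees with beta leaves is exactly $1/(2(k+1))$. The lower bound holds on alternating trees of depth four in which all leaves have $\alpha,\beta\ge1$.

*Proof:* Let $q=k+1$. The values $F(x_1),\dots,F(x_k)$ propagate exactly by equation 1. They determine the mean of $V$ rounded to the midpoint of its grid interval, which is within $1/(2q)$ of $\mu$.

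For the lower bound, fix $0<\delta<1/(2q)$ and choose $\Lambda\ge2$ with $(1-\delta)^{\Lambda^2}<\delta$. For $\theta$ on the boundary of the cube $[-1,1]^q$, put

$$N_j(\theta)=\Lambda^{3(q-j)+1+\theta_j}\quad(1\le j\le q),\qquad N_{q+1}=0.$$

Then $N_j-N_{j+1}\ge1$. Let $Y_\theta$ be the staircase with $Z_j\sim\mathrm{Beta}(N_j-N_{j+1},1)$. By Lemma 1, its CDF on $[x_{j-1},x_j)$ is $x^{N_j(\theta)}$. If $\theta_j=1$, then $N_j(\theta)=\Lambda^2N_j(-\theta)$, so the choice of $\Lambda$ gives

$$P(Y_\theta>x_j-\delta)>P(Y_{-\theta}>x_{j-1}+\delta).\tag{2}$$

Now replace each constant leaf $x_i$ by a $\mathrm{Beta}(1+Tx_i,\,1+T(1-x_i))$ leaf. As $T\to\infty$, both sides of (2) converge to their old values uniformly in $\theta$. By compactness, one finite $T$ preserves (2) for all $j$ and all $\theta$ with $\theta_j=1$.

The message of $Y_\theta$ is a continuous map from the boundary of the cube to $\mathbb R^k$. The Borsuk–Ulam theorem says that every continuous map $S^k\to\mathbb R^k$ agrees on some antipodal pair. So $Y_\theta$ and $Y_{-\theta}$ send the same message for some $\theta$. After exchanging the two if necessary, $\theta_j=1$ for some $j$. Let $p>p'>0$ be the two sides of (2).

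Take a MAX node over $W=\lceil(pp')^{-t/2}\rceil$ MIN nodes, each over $t$ independent copies of the staircase. As $t\to\infty$ we have $Wp^t\to\infty$ and $W(p')^t\to0$. If all copies use $\theta$, then $V>x_j-\delta$ with probability tending to one. If all use $-\theta$, then $V\le x_{j-1}+\delta$ with probability tending to one. The two means differ by at least $1/q-2\delta-o(1)$, but the scheme gives the same output in both cases. Let $t\to\infty$ and then $\delta\to0$. ∎

The proof also works if each wide node is replaced by binary nodes separated by one-child nodes. This leaves no choice of combining order, so the bound $1/6$ applies to both the min-error and the random-order Gaussian methods of [16].

In the next two theorems, beta parameters may be smaller than one. Constants and coins are limits of beta laws. A leaf can therefore substitute a beta law whose CDF is within $\varepsilon/L$ of its own in integral norm. Thus a scheme with error $\varepsilon$ on beta leaves yields one with error $2\varepsilon$ on constants and coins.

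*Theorem 2:* (Deterministic schemes) Let $\varepsilon$ be sufficiently small and $L\ge\varepsilon^{-10}$. There is an alternating tree with at most $L$ leaves on which every deterministic $b$-bit scheme with error at most $\varepsilon$ for all beta leaves has $b=\Omega(\varepsilon^{-1}\log L)$. Conversely, $O(\varepsilon^{-1}\log L)$ bits suffice on every tree with at most $L$ leaves.

*Proof:* For the upper bound, use the table of Theorem 1 with $q=\lceil1/\varepsilon\rceil$. Round its entries to accuracy $\varepsilon/(4L)$ at the leaves and branching nodes. There are fewer than $2L$ such nodes, and errors at most add under equation 1.

For the lower bound, put

$$q=\lfloor1/(500\varepsilon)\rfloor,\quad R=\lfloor L^{1/8}\rfloor,\quad t=\frac1{3qR},\quad p=\frac{\sqrt5-1}2,\quad\lambda=4p^2\approx1.528.$$

Let $d$ be the largest integer with $t\lambda^d\le1/16$. From the bottom up, the tree consists of:

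1. $4^d$ staircases $Y$ on coins;
2. above each staircase, the expression $\max(\min(Y,C),C')$, with new coins $C,C'$;
3. $d$ stages, each applying $\max(\min(\cdot,\cdot),\min(\cdot,\cdot))$ to groups of four, and ending in one value $A$;
4. the root $\max(\min(A,y'),y)$, with constant leaves $y,y'$.

Since $4^d\le\lambda^{4d}\le(qR)^4$, there are at most $6q^5R^4\le L$ leaves.

*Finding collisions.* By Lemma 1, a staircase can encode any $z\in\{0,\dots,R-1\}^q$ through

$$P(Y>x)=S_j(z):=\frac{(q-j)R+z_j}{qR},\qquad x\in[x_{j-1},x_j).$$

Suppose $b\le(q/2)\log_2R$. Then each staircase sends one common message on a set of at least $R^{q/2}$ vectors. Such a set is nonconstant in at least $q/2$ coordinates. By averaging, one coordinate $j$ is nonconstant for at least half of the staircases. For each of those, choose $z,z'$ with equal messages and $z_j'>z_j$. For the others choose $z'=z$.

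We compare the instance using the vectors $z$ with the instance using the vectors $z'$. In both, set $y=x_{j-1}$ and $y'=x_j$. Give the coins above each staircase the means

$$EC'=p-S_j(z)/3,\qquad EC=\frac1{3(1-EC')},$$

both of which lie in $(0,1)$. The scheme has the same output on the two instances.

*Amplifying the difference.* Fix $x\in[x_{j-1},x_j)$ and track probabilities of exceeding $x$. Each input to part 3 has probability $EC'+P(Y>x)/3$. In the first instance all of these equal $p$. In the second, at least half are $p+t$ or more and the rest equal $p$. By monotonicity we may assume that the raised ones equal $p+t$.

A stage maps $(s_1,\dots,s_4)$ to $1-(1-s_1s_2)(1-s_3s_4)$. On the diagonal, this map fixes $p$, has slope $\lambda$ there, and is concave on $[p,1]$. So inputs in $[p,p+t]$ give values in $[p,p+\lambda^it]$ after $i$ stages. On that range, each partial derivative of the next stage is at least

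$$p\bigl(1-(p+\lambda^it)^2\bigr)\ge p(p-2\lambda^it)\ge\frac\lambda4(1-4\lambda^it).$$

The derivative of $P(A>x)$ with respect to any input is therefore at least $(\lambda/4)^d(1-8t\lambda^d)\ge\frac12(\lambda/4)^d$. Raising half of the inputs by $t$ raises $P(A>x)$ by at least $t\lambda^d/4>1/(64\lambda)>1/100$.

Since $\mu=x_{j-1}+P(A>x)/q$, the two means differ by more than $5\varepsilon$. This contradicts the error bound $2\varepsilon$. ∎

*Theorem 3:* (Randomized schemes) For sufficiently small $\varepsilon$ there is an alternating tree of depth three, with at most $\varepsilon^{-1/2}$ leaves, on which the following holds. Every randomized $b$-bit scheme with $P(|\hat\mu-\mu|\le\varepsilon)\ge3/4$ for all beta leaves has $b=\Omega(\varepsilon^{-1/2})$.

*Proof:* We adapt the indexing argument of Andoni et al. [2]. Let $n=\lfloor1/(5\sqrt\varepsilon)\rfloor$ and $c_i=(2i-1)/(2n)$. Given $z\in\{0,1\}^n$, let $Y=c_I\pm z_I/(2n)$, with a uniform index $I$ and a fair sign. By Lemma 1, this is the law of a staircase with $q=2n$. The root is $\min(Y,c_i)$, where $c_i$ is a constant leaf.

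The function $\min(\cdot,c_i)$ is affine on $[c_j-\frac1{2n},c_j+\frac1{2n}]$ for $j\ne i$. Hence $\mu$ equals a known function of $i$ minus $z_i/(4n^2)$. An estimate within $2\varepsilon$ therefore determines $z_i$. The staircase's message does not depend on $i$, so from this message and the shared coins each bit can be recovered with probability $3/4$. For uniform $z$, Fano's inequality and independence of the bits give $b\ge(1-h(1/4))n$, where $h$ is binary entropy. ∎

## 4 IMPLEMENTATION DETAILS

We now describe a scheme that matches Theorem 3 up to a logarithm. Leaf laws may be arbitrary laws on $[0,1]$. Delete one-child nodes and split wide nodes, so that the tree is binary with $2L-1$ nodes. Fix $n=2^r\ge4$ and put $\eta=1/(Ln^4)$.

### 4.1 LIGHT CELLS

For $i=0,\dots,r$, partition $(0,1]$ into left-open intervals of length $2^{-i}/n$. These are the *cells of level $i$*. Each has *tolerance* $\kappa=2^i/n^2\le1/4$.

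Given a law and a cell, let $l$, $m$ and $u$ be the masses below, inside and above the cell. Call the cell *light* if

$$m^2\le\kappa\,l\,u,\tag{3}$$

and *heavy* otherwise. Every subcell of a light cell is light.

### 4.2 RANDOMIZED MOMENT MATCHING

A *move* acts on three atoms at positions $y_1<y_2<y_3$. It adds to their masses the vector

$$\Delta p=t\,(y_3-y_2,\ y_1-y_3,\ y_2-y_1),$$

which preserves total mass and mean. The values of $t$ that keep all three masses nonnegative form a bounded interval with $0$ in its interior. The move picks one of its two endpoints at random, with $Et=0$. At least one atom disappears.

To initialize a leaf, round its value up to the grid $\{1/n^2,2/n^2,\dots,1\}$, and round its CDF down to multiples of $\eta$. Then process all nodes in a fixed bottom-up order, using independent coins, in three stages.

1. **Combine.** At an interior node, apply equation 1 exactly to the children's laws. At a leaf, take the initial law.
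2. **Thin.** Find the maximal light cells of this law. Within each, make moves until at most two atoms remain.
3. **Round.** Draw one $U$ uniformly from $[0,1)$ and replace the CDF $F$ by $\eta\lfloor F/\eta+U\rfloor$.

The resulting law is the node's message, and $\hat\mu$ is the mean of the root's law.

Moves and rounding are *unbiased*: the conditional expectation of the new law is the old law. Rounding creates no atoms, and it changes each CDF value and each atom's mass by at most $\eta$.

## 5 RESULTS

*Theorem 4:* (Depth-independent accuracy) On every bandit tree with $L$ independent leaves in $[0,1]$, the scheme of section 4 satisfies

$$\sqrt{E(\hat\mu-\mu)^2}\le5/n^2.$$

For every outcome of the coins, each message has $O(n+\log n\log\log(Ln))$ atoms, and each atom takes $O(\log(Ln))$ bits.

We prove the size bound in section 5.1 and the error bound in section 5.2.

### 5.1 MESSAGE SIZE

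After thinning, every atom lies in a maximal light cell, which holds at most two atoms, or in a heavy cell of level $r$, which holds one. A maximal light cell either has level $0$ or is half of a heavy cell. So the number of atoms is $O(n)$ plus a constant times the number of heavy cells of the combined law. All masses of that law are multiples of $\eta^2$.

Fix a level $i$ and put $\gamma=\kappa/2$. At most one cell of this level has both $l<1/2$ and $u<1/2$. By symmetry, it suffices to count heavy cells with $u\ge1/2$. List them from left to right. Consecutive values $l,l'$ satisfy $l'>l+\sqrt{\gamma l}$. There are three ranges.

- At most one cell has $l=0$.
- While $\eta^2\le l<\gamma/2$, the quantity $\log_2(\gamma/l)$ exceeds one and at least halves at each step. This accounts for $O(\log\log(1/\eta))$ cells.
- Once $l\ge\gamma/2$, we have $\sqrt{l'}\ge\sqrt l+\sqrt\gamma/3$. This accounts for $O(\gamma^{-1/2})=O(n2^{-i/2})$ cells.

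Summing over the $r+1$ levels gives the stated number of atoms. Each position is a multiple of $1/n^2$ and each mass is a multiple of $\eta$, which gives the bit count.

### 5.2 ACCURACY

The idea is to give each cell a budget for noise. Thinning spends the budget. Combining two children may replenish it, but only in proportion to the variance created by their interaction. These interaction variances have a bounded sum over the whole tree.

Fix a cell $K=(a,a']$ with tolerance $\kappa$. For any law, let $l,m,u$ refer to $K$, and let $H$ be the sum of the squared masses of its atoms in $K$. For the analysis only, attach a number $\Gamma$ to each law as follows.

- An initial leaf law has $\Gamma=0$.
- Combining children 1 and 2 gives $\Gamma=l_2^2\Gamma_1+l_1^2\Gamma_2$ at a MAX node, and $\Gamma=u_2^2\Gamma_1+u_1^2\Gamma_2$ at a MIN node.
- If $K$ is light, thinning resets $\Gamma$ to the value of $H$ after thinning. Otherwise thinning leaves $\Gamma$ unchanged.
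- Rounding replaces $\Gamma$ by $(\Gamma-2\eta)^+$.

The *budget* is $B=3\kappa lu-\Gamma$.

We treat MAX nodes below. MIN nodes are handled by reversing the order of the real line. At a MAX node, $l=l_1l_2$ and $l_2u_1+l_1u_2\le u\le u_1+u_2$. Writing $A_i=l_iu_i$, we get

$$l_2^2A_1+l_1^2A_2\ \le\ lu\ \le\ l_2A_1+l_1A_2.\tag{4}$$

*Lemma 2:* After every stage at every node, $0\le\Gamma\le\kappa lu$ and $E[H\mid l,u,\Gamma]\ge\Gamma$.

*Proof:* Both claims hold initially. We check each stage.

*Combine.* The first claim follows from (4). The parent's mass at $y\in K$ is at least $l_2p_1(y)+l_1p_2(y)$, where $p_1,p_2$ are the children's masses. Hence $H\ge l_2^2H_1+l_1^2H_2$. The children are independent, and their triples $(l_i,u_i,\Gamma_i)$ determine the parent's triple. Conditioning on both triples gives the second claim.

*Thin.* Whether $K$ is light is determined by $(l,u)$. If $K$ is light, the maximal light cell containing it keeps its three masses, so $K$ stays light. Afterwards $\Gamma=H\le m^2\le\kappa lu$. If $K$ is heavy, every move is inside $K$ or entirely to one side of it. Then the triple is unchanged, $K$ stays heavy, and the conditional expectation of $H$ cannot fall, by Jensen's inequality. The new triple determines which case occurred, so both claims follow.

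*Round.* Each of $lu$ and $H$ changes by at most $2\eta$. This gives the first claim and shows that the new $H$ is at least $(H-2\eta)^+$. The old triple and the independent variable $U$ determine the new triple. Conditioning on them and applying Jensen's inequality gives the second claim. ∎

A *$K$-move* is a move made when $K$ itself is the maximal light cell being thinned. Let $N_v(K)$ be the expected sum of $\|\Delta p\|_2^2$ over all $K$-moves at node $v$.

*Lemma 3:* Thinning and rounding at $v$ together decrease $EB$ by at least $N_v(K)-4\eta$.

*Proof:* If $K$ is heavy, thinning leaves $B$ unchanged and makes no $K$-moves. If $K$ is light, the decrease in $B$ is the value of $H-\Gamma$ before thinning plus the increase in $H-3\kappa lu$. By Lemma 2, the first term has nonnegative expectation on the event that $K$ is light.

For the second term, consider one move and condition on the past. By unbiasedness, $E\Delta H$ is the expected sum of squared mass changes inside $K$. A $K$-move fixes $l$ and $u$, so it contributes $E\|\Delta p\|_2^2$. For any other move,

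$$E\Delta(lu)=E[\Delta l\,\Delta u]\le\tfrac14E(\Delta m)^2\le\tfrac34E\Delta H,$$

since $\Delta l+\Delta u=-\Delta m$ and at most three masses change. As $\kappa\le1/4$, that move contributes a nonnegative amount.

Finally, rounding increases $B$ by at most $6\kappa\eta+2\eta\le4\eta$. ∎

For a function $g$ that is constant on $(-\infty,a]$ and on $(a',\infty)$, let $s(g)$ be the first constant minus the second. For real $c,c'$ we have $lc^2+u(c')^2\ge lu(c-c')^2$, because $l+u\le1$. Hence, if $X$ has the law in question,

$$\operatorname{Var}g(X)\ge lu\,s(g)^2.\tag{5}$$

*Lemma 4:* Consider a MAX node whose children have fixed laws and budgets $B_1,B_2$, and let $B$ be the budget after combining. Let $X_1,X_2$ be independent draws from these laws. For bounded $g$ as above, put $g_1(t)=Eg(\max(t,X_2))$ and $g_2(t)=Eg(\max(X_1,t))$, and define

$$J=\operatorname{Var}g(\max(X_1,X_2))-\operatorname{Var}g_1(X_1)-\operatorname{Var}g_2(X_2).$$

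Then

$$s(g)^2B\le s(g_1)^2B_1+s(g_2)^2B_2+8\kappa J.$$

*Proof:* Subtract a constant so that $g=0$ above $K$ and $g=s:=s(g)$ below $K$. Write

$$e=Eg(X_2)=s(g_1),\qquad\sigma^2=\operatorname{Var}g(X_2),\qquad\theta=l_2.$$

By orthogonality, $J=E\rho^2$, where $\rho$ is $g(\max(X_1,X_2))-g_1(X_1)-g_2(X_2)$ centered to have mean zero. For fixed $X_2$, the value of $\rho$ when $X_1$ is below $K$ exceeds its value when $X_1$ is above $K$ by $g(X_2)-e$. The inequality preceding (5) therefore gives

$$J\ge A_1\sigma^2.\tag{6}$$

We next claim that

$$\theta s^2\le e^2+\sigma^2,\qquad\theta(3-\theta)s^2\le2e^2+4\sigma^2.\tag{7}$$

The first inequality holds because $g(X_2)=s$ on the event $X_2\le a$, which has probability $\theta$. For the second, assume $\theta>0$. The covariance of $g(X_2)$ with the indicator of that event is $\theta(s-e)$, so $|s-e|\le\sigma\sqrt{(1-\theta)/\theta}$. By Cauchy–Schwarz,

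$$s^2\le(2e^2+4\sigma^2)\Bigl(\frac12+\frac{1-\theta}{4\theta}\Bigr)=(2e^2+4\sigma^2)\frac{1+\theta}{4\theta}.$$

The claim follows from $(3-\theta)(1+\theta)\le4$.

By (4), $B$ is at most $3\kappa\theta A_1-\theta^2\Gamma_1$ plus the corresponding term for child 2. Using $0\le\Gamma_1\le\kappa A_1$, then (7) and (6), we obtain

$$\begin{aligned}
s^2(3\kappa\theta A_1-\theta^2\Gamma_1)&=3\theta s^2(\kappa A_1-\Gamma_1)+\theta(3-\theta)s^2\Gamma_1\\
&\le e^2(3\kappa A_1-\Gamma_1)+\sigma^2(3\kappa A_1+\Gamma_1)\\
&\le s(g_1)^2B_1+4\kappa J.
\end{aligned}$$

Add the same bound for child 2. ∎

We now sum over the tree. At any time during the run, the *frontier* is the set of nodes that hold a law not yet combined into their parent. It begins as the set of leaves and ends as the root.

Draw independent values $X_v$ from the current frontier laws, and let $V$ be the resulting root value. Write $P_*$, $E_*$ and $\operatorname{Var}_*$ for this experiment. Plain $E$ now refers to the scheme's coins.

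The indicator of $V\le y$ is a monotone function of the indicators of $X_v\le y$. So fixing $X_v=t$ gives

$$P_*(V\le y\mid X_v=t)=c_v(y)+w_v(y)\mathbf 1\{t\le y\},\qquad0\le w_v(y)\le1,\tag{8}$$

where $c_v$ and $w_v$ depend only on the other frontier laws. Let $\bar w_v$ be the function $w_v$ at the time $v$ is thinned and rounded. It depends only on coins outside the subtree of $v$, so it is independent of everything that happens in that subtree. Let $P_0$ denote $P_*$ just after initialization.

*Lemma 5:* For every $x\in K$,

$$\sum_vE\bigl[(\bar w_v(x)-\bar w_v(a))^2\bigr]\,N_v(K)\le8\kappa P_0(V\in K)+8L\eta.$$

*Proof:* Put $\pi=P_*(a<V\le x)$ and $g_v(t)=P_*(a<V\le x\mid X_v=t)$. By (8), $g_v$ is constant on either side of $K$, and $s(g_v)=w_v(x)-w_v(a)$. Define

$$\Psi=8\kappa\pi^2+\sum_{v\in\text{frontier}}\Bigl(8\kappa\operatorname{Var}_*g_v(X_v)-s(g_v)^2B_v\Bigr).$$

By (5) and $B_v\le3\kappa l_vu_v$, each summand is a nonnegative quadratic form in $g_v$, and hence is convex in $g_v$. In particular $\Psi\ge0$.

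Combining two children changes neither $\pi$ nor the other summands. By Lemma 4 it does not decrease $\Psi$.

Now consider thinning and rounding at $v$, which together make an unbiased change to its law. The function $g_v$ is unchanged, and $\Psi$ splits into three parts.

- The quantity $\pi^2+\operatorname{Var}_*g_v(X_v)=E_*g_v(X_v)^2$ is linear in the law of $v$. Its expectation is unchanged.
- For every other frontier node $v'$, the function $g_{v'}$ is linear in the law of $v$. By convexity, its summand does not decrease in expectation.
- By independence and Lemma 3, the expectation of $-s(g_v)^2B_v$ increases by at least $E[(\bar w_v(x)-\bar w_v(a))^2]\,N_v(K)-4\eta$.

At the end, only the root remains and $\Psi\le8\kappa(\pi^2+\pi(1-\pi))=8\kappa\pi$. Since $\pi$ is linear in each frontier law, it is a martingale, and $E\pi\le P_0(V\in K)$. Summing the increases over fewer than $2L$ nodes proves the lemma. ∎

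*Proof of the error bound in Theorem 4:* The quantity $E_*V$ is a martingale over the individual moves and roundings. It is unchanged by combining, and its final value is $\hat\mu$.

By (8), changing the CDF of $v$ by $\Delta F$ changes $E_*V$ by $-\int_0^1\bar w_v\,\Delta F$. For a rounding, this is at most $\eta$ in absolute value. For a $K$-move, $\Delta F$ vanishes outside $K$ and is bounded by $\|\Delta p\|_2$. It also has integral zero, because the move preserves the mean. Hence the squared change is

$$\Bigl(\int_K(\bar w_v(x)-\bar w_v(a))\Delta F(x)\,dx\Bigr)^2\le|K|\,\|\Delta p\|_2^2\int_K(\bar w_v(x)-\bar w_v(a))^2dx.$$

Every move is a $K$-move for exactly one cell. Orthogonality of martingale increments, independence and Lemma 5 give

$$\begin{aligned}
\operatorname{Var}\hat\mu&\le2L\eta^2+\sum_K|K|^2\bigl(8\kappa_KP_0(V\in K)+8L\eta\bigr)\\
&=2L\eta^2+\sum_{i=0}^r\Bigl(\frac{8\cdot2^{-i}}{n^4}+\frac{8\cdot2^{-i}}{n^5}\Bigr)\le\frac{21}{n^4}.
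\end{aligned}$$

The only bias comes from initialization. By the stability facts of section 2, it is at most $n^{-2}+L\eta\le\frac{17}{16}n^{-2}$. Thus $E(\hat\mu-\mu)^2\le23/n^4$. ∎

*Corollary 1:* For $0<\varepsilon\le1/2$, every bandit tree with $L$ independent leaves has a randomized scheme with $O(\varepsilon^{-1/2}\log(L/\varepsilon))$ bits per node and $P(|\hat\mu-\mu|\le\varepsilon)\ge3/4$ for all leaf laws on $[0,1]$.

*Proof:* Take the least power of two $n$ with $5/n^2\le\varepsilon/2$. If $\log_2L\le n^4$, the scheme of Theorem 4 uses $O(n)$ atoms. Otherwise, propagate $n^4$ independent joint samples of the leaves, rounded up to the grid, and average them at the root. This has root-mean-square error below $2/n^2$ and uses $2n^4\log_2n=O(n\log L)$ bits. In both cases, apply Markov's inequality to the squared error. ∎

### 5.3 USE WITHIN A SEARCH

Theorem 4 treats the leaf posteriors as fixed. It therefore applies after any search if the tree is evaluated with fresh coins.

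It also applies when only the path of each trial is recomputed, provided that sampling decisions ignore the scheme's coins. Given the trial results, the stored laws are then distributed exactly as in a single run. The hybrid algorithm of [16], in which UCT samples and Bayesian inference selects the move, is of this kind. We do not prove the bound when stored approximations themselves guide the sampling.

## 6 RELATED WORK

Propagating distributions through game trees predates [16]; see Baum and Smith [3]. Clark [4] and Sinha et al. [15] study the Gaussian representation in particular. Cohen, Shimony and Weiss [5] trim discrete distributions in trees of sums and maxima and bound the Kolmogorov error. Their trimming errors add, so their supports grow polynomially with the size of the tree.

The constant in Theorem 1 is Kiefer's [9] optimal error for integrating a monotone function from $k$ point values, and our upper bound is his quadrature rule. Novak [12] showed that adaptive randomized point evaluation has optimal rate $k^{-3/2}$. Those lower bounds concern point values only, whereas ours allow general messages. Using Borsuk–Ulam against continuous parametrizations follows DeVore, Howard and Micchelli [7]. Amplification by AND/OR formulas is due to Moore and Shannon [11] and Valiant [17], and its golden-ratio threshold appears in Pearl's analysis of minimax trees [13].

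The closest work to our randomized results is that of Andoni et al. [2]. They obtain space $\Theta(\varepsilon^{-1/2})$ for estimating $E(c-X)^+$ from a sketch of a one-dimensional data set. In our terms this is a single comparison with a constant, and Theorem 3 is essentially their lower bound placed in a tree. For that task a deterministic summary suffices. Theorems 1 and 2 show that this fails once summaries must be composed, and Theorem 4 shows that randomization restores the exponent at every depth. Mergeable summaries [1] likewise avoid a loss with depth, but they merge by taking mixtures, which do not amplify CDF errors.

The ingredients of section 4 have precedents. A move is a step of the cube method of Deville and Tillé [6], and the rounding is systematic sampling [10]. Dyadic cells of bounded mass appear in the q-digest [14], and mass limits that shrink in the tails, as in (3), appear in the t-digest [8]. To our knowledge, their combination for MIN/MAX trees and the analysis of section 5.2 are new.

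## 7 CONCLUSIONS

We determined, up to at most a logarithmic factor, the worst-case storage needed to propagate independent posteriors through a minimax tree. Among deterministic schemes the numeric table is optimal, exactly so for continuous parameters and up to a constant for bits on large trees. Randomized moment matching reduces the dependence on accuracy from $1/\varepsilon$ to $1/\sqrt\varepsilon$, and no scheme has a better exponent.

The lower bounds use specially built trees and posteriors, so they are consistent with the good performance of Gaussians on the testbed of [16]. We have not tuned constants or measured running times. It remains open whether $O(\varepsilon^{-1/2})$ bits suffice independently of $L$, and whether Theorem 4 survives when the stored laws guide the search. Correlated leaves, which [16] identifies as the main practical obstacle, are also outside our analysis.

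## References

[1] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei and K. Yi. Mergeable summaries. *ACM Trans. Database Systems*, 2013.

[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

[3] E. Baum and W. Smith. A Bayesian approach to relevance in game playing. *Artificial Intelligence*, 1997.

[4] C. Clark. The greatest of a finite set of random variables. *Operations Research*, 1961.

[5] L. Cohen, S. Shimony and G. Weiss. Estimating the probability of meeting a deadline in hierarchical plans. *IJCAI*, 2015. arXiv:1503.01327.

[6] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

[7] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.

[8] T. Dunning and O. Ertl. Computing extremely accurate quantiles using t-digests. arXiv:1902.04023, 2019.

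[9] J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. *J. SIAM*, 1957.

[10] W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statistics*, 1949.

[11] E. Moore and C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Institute*, 1956.

[12] E. Novak. Quadrature formulas for monotone functions. *Proc. AMS*, 1992.

[13] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 1980.

[14] N. Shrivastava, C. Buragohain, D. Agrawal and S. Suri. Medians and beyond: new aggregation techniques for sensor networks. *SenSys*, 2004.

[15] D. Sinha, H. Zhou and N. Shenoy. Advances in computation of the maximum of a set of Gaussian random variables. *IEEE Trans. CAD*, 2007.

[16] G. Tesauro, V. T. Rajan and R. Segal. Bayesian inference in Monte-Carlo tree search. *UAI*, 2010. arXiv:1203.3519.

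[17] L. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
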